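\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\PV}{\mathbb{P}_V}
\newcommand{\PP}{\mathbb{P}_{V^\perp}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tK}{\widetilde{K}}
\newcommand{\tL}{\widetilde{L}}
\newcommand{\bw}{\bm{w}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
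\newcommand{\bc}{\bm{c}}
\newcommand{\bx}{\bm{x}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\ph}{\bm{\phi}}
\newcommand{\one}{\bm{1}}

\title{Weighted Determinantal Designs Regularize\\ Semi-parametric Regression on Every Draw}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fanuel, Schreurs and Suykens showed that interpolation on a sample from an extended $L$-ensemble reproduces, on average, regularized semi-parametric regression on the full data set. The expected size of that sample is the effective dimension $d$. A single draw, however, can exceed the full-data posterior covariance by an unbounded factor. We strengthen their theorem by adding an almost sure bound. For every $\kappa>1$, we construct a weighted design that satisfies the same expectation identity exactly, has posterior covariance at most $\kappa$ times the full-data one with probability one, and has expected size at most $\bigl(\frac{\kappa+1}{\kappa-1}\bigr)^2d$. This constant is optimal for every $\kappa$. The design contains a sample of the original determinantal process, and its support reduces to that sample as $\kappa\to\infty$. A two-sided spectral bound costs less than a further factor of three in size. Consequences for finite ensembles, the projected Nystr\"om approximation and its risk are derived.
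\end{abstract}

\section{Introduction}
A semi-parametric regressor adds a kernel expansion to a few fixed basis functions. When labels or computation are expensive, it is fitted on a small random subset of the data, chosen before any label is seen. Two kinds of guarantee are then desirable. The fit should be exact on average, so that errors cancel in an ensemble. It should also be reliable on the draw that is actually used. Determinantal Point Processes (DPPs) give guarantees of the first kind, and spectral sparsifiers give guarantees of the second. In this paper we obtain both from one design, and we determine how many points this takes.

\paragraph{Interpolation on a determinantal sample}
Let $K$ be the $n\times n$ kernel matrix and let $V$ be the $n\times p$ matrix of basis functions evaluated on the data. Interpolation on $\cC\subseteq[n]$ requires the inverse of
\[
M_\cC=\begin{pmatrix}K_{\cC\cC}&V_\cC\\ V_\cC^\top&0\end{pmatrix}.
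\]
Let $T_\cC$ be this inverse, padded with zeros to size $(n+p)\times(n+p)$. The main result of Fanuel, Schreurs and Suykens \cite[Theorem 4.1]{FSS} is the implicit regularization identity
\begin{equation}\label{eq:FSS}
\E[T_\cC]=\begin{pmatrix}K+\I&V\\ V^\top&0\end{pmatrix}^{-1},\qquad \cC\sim DPP(K,V),
\end{equation}
whose precise range of validity is described in Remark~\ref{rem:singular}. The marginal kernel and the expected size of this DPP are
\begin{equation}\label{eq:P}
P=\PV+\tK(\tK+\I)^{-1}\quad\text{and}\quad d=\Tr P,\qquad\text{where }\tK=\PP K\PP .
\end{equation}
A general regularization parameter $\lambda>0$ is obtained by replacing $K$ with $K/\lambda$.

\paragraph{What the expectation does not control}
The quality of a design is measured by its posterior covariance on the data,
\[
\Pi_\cC=K-\begin{pmatrix}K&V\end{pmatrix}T_\cC\begin{pmatrix}K&V\end{pmatrix}^\top .
\]
Its diagonal holds the kriging variances, and for $p=0$ it is the Nystr\"om residual. The corresponding matrix for the regularized full problem is $P$. A draw from the DPP can be very far from it. For example, if $p=0$ and $K=s\I$, every omitted point has $(\Pi_\cC)_{ii}=(1+s)P_{ii}$. For $s=n$, some point is omitted with probability at least $1/2$.

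\subsection{Contributions}
We allow each selected point $i$ to carry its own ridge $1/w_i$. Interpolation is the limit $w_i=\infty$, and an unselected point has $w_i=0$. We write $\cS$ for the support of $\bw$, and $T(\bw)$ and $\Pi(\bw)$ for the analogues of $T_\cC$ and $\Pi_\cC$. The question is the following.
\begin{center}\it
How many points are needed to keep the identity \eqref{eq:FSS} exact\\ while bounding the posterior covariance on every draw?
\end{center}

\paragraph{Implicit regularization with an almost sure bound}
Our main result, Theorem~\ref{thm:main}, gives for every $\kappa>1$ a random design such that
\begin{equation}\label{eq:intro}
\E[T(\bw)]=\begin{pmatrix}K+\I&V\\ V^\top&0\end{pmatrix}^{-1},\qquad
\Pi(\bw)\preceq\kappa P\ \text{ a.s.},\qquad
\E|\cS|\le\Bigl(\frac{\kappa+1}{\kappa-1}\Bigr)^2d .
\end{equation}
The size bound has no logarithmic factor and depends on the data only through $d$. An expected $4d$ points guarantee the factor $\kappa=3$, and $1.11d$ points already guarantee $\kappa=41$. The identity holds for all four blocks and for singular kernels, two cases in which \eqref{eq:FSS} can fail. A second design gives $\kappa^{-1}P\preceq\Pi(\bw)\preceq\kappa P$, and is thus a spectral sparsifier of linear size whose inverse is exactly unbiased.

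\paragraph{Optimality}
Theorem~\ref{thm:lower} shows that the constant in \eqref{eq:intro} cannot be lowered for any value of $\kappa$, even for kernel ridge regression with a positive definite kernel.

\paragraph{Stability results}
A single draw has expected penalized loss within a factor $(\kappa+1)/2$ of the optimum, for arbitrary labels (Proposition~\ref{prop:var}). For $\gamma$-regularized Nystr\"om regression, \cite{FSS} bounds the square root of the risk ratio by $1+\frac{\lambda}{n\gamma}\Tr\bigl(\tK(\tK+\lambda\I)^{-1}\bigr)$ in expectation. With our landmarks it is at most $1+\frac{\kappa\lambda}{n\gamma}$ almost surely (Corollary~\ref{cor:risk}).

\subsection{Related work}
For $p=0$, the identity \eqref{eq:FSS} is due to \cite{FSS2,MDK}. Extended $L$-ensembles were introduced in \cite{BTUA}. Expectation formulas for minors appear in \cite{DLM,KL}, and \cite{KL} also computes variances for projection DPPs.

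The closest earlier results combine a DPP with independent leverage score sampling. The surrogate sketches of Derezi\'nski, Bartan, Pilanci and Mahoney \cite{DBPM} have an exactly unbiased regularized inverse. Their spectral guarantee holds with probability $1-\delta$ and uses $d$ points times factors polylogarithmic in $n$, $1/\delta$ and a condition number. For ordinary least squares, \cite{DWH} gives an unbiased estimator with expected loss ratio $1+\epsilon$ from $O(d\log d+d/\epsilon)$ points. The methods of \cite{DLDM,NLLM,NGDL} make the inversion bias small conditionally on an event of high probability. Rhee \cite{Rhee} matches the mean ridge estimator at a fixed sample size by recalibrating the penalty matrix, and studies the resulting covariance.

Spectral bounds without logarithms come from the barrier method of Batson, Spielman and Srivastava \cite{BSS}, whose oversampling factor for condition number $\kappa^2$ is the constant in \eqref{eq:intro}. Versions governed by an effective dimension are given in \cite{CNW,CDKU}, and randomized versions in \cite{LeeSun,CP,CD}. Unbiased sparsification with spectral bounds on every outcome is treated in \cite{Ercan}. Unbiasedness of a sparsifier in the usual sense is incompatible with the identity studied here: if $A\succ0$ and $\E A=\E A^{-1}=\I$, then $A=\I$ almost surely, because $A+A^{-1}-2\I\succeq0$ has mean zero.

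Our construction borrows two ideas. The first is to delete and reweight points so that an inverse matrix is a martingale. It is used in reverse iterative volume sampling \cite{DW} and, for graph Laplacians, by Li and Schild \cite{LS} and by Bravo-Hermsdorff and Gunderson \cite{BG}. The second is to protect the spectrum by moving barriers with a supermartingale potential \cite{BSS,LeeSun}. What is new is a choice of deletion rates that serves both purposes, depends only on the effective dimension, and reaches the optimal constant.

\subsection{Organization of the paper}
Sections~\ref{sec:def} and~\ref{sec:basics} define weighted designs and reduce them to a sum of rank one matrices. Section~\ref{sec:main} contains the main theorem, the sampler and the lower bound. Section~\ref{sec:nys} treats the Nystr\"om approximation. The longer proofs are in the Appendix.

\subsection{Notations}
We mostly follow \cite{FSS}. The projectors onto the column space of $V$ and onto its orthogonal complement $V^\perp$ are $\PV$ and $\PP$, and $\preceq$ is the Loewner order. For $\bw\in[0,\infty)^n$ we put $W=\Diag(\bw)$, $\cS=\supp\bw$ and $w^\cC=\prod_{i\in\cC}w_i$. The vector $\bw^{(i)}$ is $\bw$ with its $i$-th entry set to zero, and $\one$ is the vector of ones. A polynomial in $\bw$ is \emph{multi-affine} if it has degree at most one in each variable. Finally, $x_+=\max(x,0)$.

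\section{Weighted designs and definitions}\label{sec:def}
\begin{definition}[non-negative pair and extended $L$-ensemble \cite{BTUA}]
A symmetric $K\in\R^{n\times n}$ and a matrix $V\in\R^{n\times p}$ of full column rank form a Non-Negative Pair (NNP) if $\tK\succeq0$. The process $DPP(K,V)$ selects $\cC\subseteq[n]$ with probability proportional to $\det M_\cC$.
\end{definition}
We allow $p=0$, and we exclude the trivial case $d=0$.

\begin{definition}[weighted design]
A vector $\bw\in[0,\infty)^n$ is \emph{admissible} if $V_\cS$ has full column rank. In that case $T(\bw)$ is the matrix
\[
\begin{pmatrix}K_{\cS\cS}+W_{\cS\cS}^{-1}&V_\cS\\ V_\cS^\top&0\end{pmatrix}^{-1}
\]
padded with zeros to size $(n+p)\times(n+p)$, and $\Pi(\bw)=K-\begin{pmatrix}K&V\end{pmatrix}T(\bw)\begin{pmatrix}K&V\end{pmatrix}^\top$. A \emph{design} is a random admissible vector.
\end{definition}
The inverse exists by Lemma~\ref{lem:basic} below. The right-hand side of \eqref{eq:FSS} is $T(\one)$.

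\begin{remark}[singular subsets]\label{rem:singular}
The argument of \cite{FSS} shows that the padded adjugates of all the $M_\cC$ sum to the adjugate of $T(\one)^{-1}$. A subset with $\det M_\cC=0$ is never sampled, but its adjugate need not vanish, so \eqref{eq:FSS} needs a qualification. If $\tK$ is positive definite on $V^\perp$, all null vectors of $M_\cC$ have the form $(\bm 0,\bb)$. Then \eqref{eq:FSS} holds outside the lower right $p\times p$ block, which suffices for the mean interpolator. That block can fail. For $K=s\I$ and $V=\one$, it equals $-s\,\E[1/|\cC|]$ on the left and $-(1+s)/n$ on the right, and these differ when $s<1/n$. For $K=0$ and $n>p$ the upper left block fails as well. Our proofs do not use \eqref{eq:FSS}.
\end{remark}

\section{Basics of weighted semi-parametric regression}\label{sec:basics}
For labels $\by\in\R^n$, the full problem is to minimize
\[
\cE(\ba,\bb)=\|\by-K\ba-V\bb\|^2+\ba^\top K\ba\qquad\text{subject to }V^\top\ba=0 .
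\]
The fit of a design is $(\ba_{\bw},\bb_{\bw})=T(\bw)(\by,\bm 0)$, and it uses only the labels in $\cS$. More generally, $(\ba,\bb)=T(\bw)(\bm v_0,\bm v_1)$ is the solution of
\begin{equation}\label{eq:sys}
\ba=W(\bm v_0-K\ba-V\bb),\qquad V^\top\ba=\bm v_1 .
\end{equation}
The matrix of this system and its determinant are denoted by
\[
Q(\bw)=\begin{pmatrix}\I+WK&WV\\ V^\top&0\end{pmatrix},\qquad \Delta(\bw)=\det Q(\bw).
\]
Put $\ph_i=P^{1/2}\bm e_i$ and $J=\I-P\succeq0$, and define
\begin{equation}\label{eq:A}
A(\bw)=J+\sum_{i=1}^n w_i\ph_i\ph_i^\top .
\end{equation}
Then $A(\one)=\I$ and $\sum_i\|\ph_i\|^2=d$.

\begin{lemma}[reduction to rank one terms]\label{lem:basic}
Let $(K,V)$ be a NNP.
\begin{itemize}
\item[(a)] We have $\Delta(\bw)=\Delta(\one)\det A(\bw)=\sum_\cC w^\cC\det M_\cC$, and this is non-zero exactly when $\bw$ is admissible. The entries of $\Delta(\bw)T(\bw)$ are multi-affine.
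\item[(b)] For admissible $\bw$, we have $\Pi(\bw)=P^{1/2}A(\bw)^{-1}P^{1/2}$. In particular $\Pi(\one)=P$.
\item[(c)] For admissible $\bw$, let $\bz_{\bw}=K\ba_{\bw}+V\bb_{\bw}$, $\bm r=\by-\bz_{\bw}$ and $\bt_{\bw}=P^{1/2}(\bz_{\bw}+\ba_{\bw})$. Then
\[
\bz_{\bw}=P^{1/2}\bt_{\bw},\qquad A(\bw)\bt_{\bw}=P^{1/2}W\by,\qquad \textstyle\sum_iw_ir_i^2\le\by^\top\ba_{\bw}.
\]
The minimum of the full problem is $\cE^\star=\by^\top\ba_{\one}$, and $\cE(\ba_{\bw},\bb_{\bw})=\cE^\star+\|\bt_{\bw}-\bt_{\one}\|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that $V^\top\ba=0$ and $\bz=K\ba+V\bb$. Then $\PP\bz=\tK\ba$ and $\PP(\bz+\ba)=(\tK+\I)\ba$. By \eqref{eq:P},
\begin{equation}\label{eq:hat}
P(\bz+\ba)=\bz,\qquad\text{and hence}\qquad\|P^{1/2}(\bz+\ba)\|^2=\|\bz\|^2+\ba^\top K\ba .
\end{equation}

(a) If $(\ba,\bb)$ is a null vector of $Q(\bw)$, then $\ba$ is supported on $\cS$, $V^\top\ba=0$, and $\ba^\top K\ba+\sum_{i\in\cS}\alpha_i^2/w_i=0$. The null vectors are therefore exactly those with $\ba=0$ and $V_\cS\bb=0$. So $\Delta(\bw)\ne0$ if and only if $\bw$ is admissible.

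Let $E\in\R^{(n+p)\times n}$ consist of the first $n$ columns of the identity. We have $Q(\bw)=Q(\one)+E(W-\I)\begin{pmatrix}K&V\end{pmatrix}$, and \eqref{eq:hat} gives $\begin{pmatrix}K&V\end{pmatrix}Q(\one)^{-1}E=P$. By Sylvester's determinant identity, $\Delta(\bw)/\Delta(\one)=\det(\I+(W-\I)P)=\det A(\bw)$.

The variable $w_i$ occurs only in row $i$ of \eqref{eq:sys}, and it occurs affinely. Expanding $\det Q(\bw)$ by multilinearity in the rows gives the sum over $\cC$. Cramer's rule gives the last assertion.

(b) Let $\bc\in\R^n$, $(\ba,\bb)=T(\bw)(K\bc,V^\top\bc)$ and $\bz=\Pi(\bw)\bc$. By \eqref{eq:sys},
\begin{equation}\label{eq:Pic}
\bz=K(\bc-\ba)-V\bb,\qquad\ba=W\bz,\qquad V^\top(\bc-\ba)=0 .
\end{equation}
Put $\bt=P^{1/2}(\bz+\bc-W\bz)$. Then \eqref{eq:hat} gives $\bz=P^{1/2}\bt$. Substituting this into the definition of $\bt$ gives $A(\bw)\bt=P^{1/2}\bc$, as required.

(c) The first two identities follow in the same way from \eqref{eq:hat} and $\ba_{\bw}=W\bm r$. Also,
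\[
\by^\top\ba_{\bw}=(\bm r+\bz_{\bw})^\top\ba_{\bw}=\textstyle\sum_iw_ir_i^2+\ba_{\bw}^\top K\ba_{\bw}.
\]
This proves the inequality and shows that $\cE(\ba_{\one},\bb_{\one})=\by^\top\ba_{\one}$. Now add to $(\ba_{\one},\bb_{\one})$ an increment $(\ba,\bb)$ with $V^\top\ba=0$. The linear term of $\cE$ is $-2\ba_{\one}^\top(K\ba+V\bb)+2\ba_{\one}^\top K\ba=0$. The quadratic term is the squared norm in \eqref{eq:hat}.
\end{proof}

\section{Implicit regularization on every draw}\label{sec:main}
\begin{theorem}[implicit regularization with an almost sure bound]\label{thm:main}
Let $(K,V)$ be a NNP, let $P$ and $d$ be as in \eqref{eq:P}, and let $\kappa>1$. There is a design $\bw$, called \emph{one-sided}, such that
\begin{itemize}
\item[(i)] $\E[T(\bw)]=\begin{pmatrix}K+\I&V\\ V^\top&0\end{pmatrix}^{-1}$;
\item[(ii)] $\Pi(\bw)\preceq\kappa P$ with probability one;
\item[(iii)] $\E|\cS|\le\Bigl(\dfrac{\kappa+1}{\kappa-1}\Bigr)^2d$.
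\end{itemize}
There is also a \emph{two-sided} design, which satisfies (i) and
\[
\kappa^{-1}P\preceq\Pi(\bw)\preceq\kappa P\ \text{ with probability one},\qquad
\E|\cS|\le\frac{(\kappa+1)(3\kappa+1)}{(\kappa-1)^2}\,d .
\]
Each design can be coupled with $\cC\sim DPP(K,V)$ so that $\cC\subseteq\cS$.
\end{theorem}
\begin{proof}
The designs are defined in Section~\ref{sec:sampler} and analysed in Appendix~\ref{app:main}.
\end{proof}
Since $\E|\cC|=d$, the one-sided design has $\Pr(\cS\neq\cC)\le\E|\cS|-d\le4\kappa d/(\kappa-1)^2$. The random subset of \cite{FSS} is thus the endpoint $\kappa=\infty$ of this family.

\subsection{Construction of the designs}\label{sec:sampler}
We start from the full data set and delete points one at a time, while the weights of the others grow. A point is left alone when changing it would endanger a spectral barrier. The barriers are
\[
u_t=\frac{\kappa+1}{2}\,e^t\quad\text{and}\quad\ell_t=\frac1{u_t},\qquad 0\le t\le\tau=\log\frac{2\kappa}{\kappa+1},
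\]
so that $u_\tau=\kappa$ and $\ell_\tau=1/\kappa$. The state space consists of the pairs $(t,\bw)$ such that $A=A(\bw)$ satisfies $A\succ\ell_t\I$. In the two-sided case we also require $A\prec u_t\I$. Define
\[
h_i=w_i\ph_i^\top A^{-1}\ph_i,\qquad a_i=w_i\ph_i^\top(A-\ell_t\I)^{-1}\ph_i,\qquad c_i=w_i\ph_i^\top(u_t\I-A)^{-1}\ph_i ,
\]
where $c_i$ is used only in the two-sided case. Note that $0\le h_i\le\min(1,a_i)$. Next, set
\begin{equation}\label{eq:m}
\begin{aligned}
m_i&=a_i-h_i+\zeta,&\qquad \bar m&=\frac{2d}{\kappa-1}&\qquad&\text{(one-sided)},\\
m_i&=a_i+c_i+\zeta,& \bar m&=\frac{(\kappa+3)d}{\kappa-1}&&\text{(two-sided)},
\end{aligned}
\end{equation}
where $\zeta=\min(1,\bar m^2/n^2)$ only serves to keep the rates bounded. Finally, let
\[
\pi_i=\frac{(1-h_i-m_i)_+}{m_i}\ \text{ for } i\in\cS,\qquad \pi_i=0\ \text{ for } i\notin\cS .
\]
\begin{definition}[deletion process]
Start from $\bw(0)=\one$. Each point $i\in\cS$ is deleted, meaning that $w_i$ is set to zero, at rate $(1-h_i)\pi_i$. Between deletions the weights follow $\dot w_i=\pi_iw_i$. The design is $\bw(\tau)$.
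\end{definition}
The factor $1-h_i$ makes $T(\bw(t))$ a martingale, whatever the speeds $\pi_i$ are. The speeds are chosen to respect the barriers while deleting quickly.

\subsection{Optimality of the sample size}
\begin{theorem}[the constant is optimal]\label{thm:lower}
For every $\kappa>1$ and $\epsilon>0$ there is a positive definite matrix $K$, with $p=0$, such that every design satisfying (i) and (ii) of Theorem~\ref{thm:main} has
\[
\E|\cS|\ge(1-\epsilon)\Bigl(\frac{\kappa+1}{\kappa-1}\Bigr)^2d .
\]
This remains true if infinite weights, that is, interpolation constraints, are allowed.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}. The example is built from a Gaussian matrix for which the Marchenko--Pastur law holds simultaneously for all bounded weightings of the rows.
\end{proof}

\begin{remark}[the size must be random]\label{rem:size}
The expectation in (iii) cannot be replaced by a deterministic bound below $n$. Let $p=0$ and let $K\succ0$ be tridiagonal with non-zero entries next to the diagonal. Then $T(\one)_{1n}\neq0$, whereas $T(\bw)_{1n}=0$ unless $\cS=[n]$. So (i) alone forces $\Pr(\cS=[n])>0$, however small $d$ is.
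\end{remark}

\subsection{Ensembles and single draws}
Let $\bm k_{\bx}$ and $\bm p_{\bx}$ hold the kernel values and the basis functions at a test point $\bx$. The fitted function is $\hat f_{\bw}(\bx)=\bm k_{\bx}^\top\ba_{\bw}+\bm p_{\bx}^\top\bb_{\bw}$, and $\hat f_{\one}$ is the full regularized regressor.

\begin{corollary}[finite ensembles]
For either design, $\E[\hat f_{\bw}(\bx)]=\hat f_{\one}(\bx)$ for all $\bx$ and all labels. If $\bw_1,\dots,\bw_m$ are independent draws and $0<\epsilon<1$, then
\[
(1-\epsilon)P\preceq\frac1m\sum_{j=1}^m\Pi(\bw_j)\preceq(1+\epsilon)P
\]
with probability at least $1-2n\exp(-m\epsilon^2/(3\kappa))$.
\end{corollary}
\begin{proof}
The prediction is linear in $T(\bw)$, so the first claim follows from (i). On the range of $P$, the matrices $P^{-1/2}\Pi(\bw_j)P^{-1/2}$ have mean $\I$ by (i), and they lie between $0$ and $\kappa\I$ by (ii). The matrix Chernoff bound (R2) of Appendix~\ref{app:useful} applies.
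\end{proof}
No ensemble size independent of $K$ does this for the DPP. For $n=1$, $p=0$ and $K=s$, all $m$ draws have $\Pi_\cC=0$ with probability at least $1-m/s$.

The same process also controls the error for arbitrary labels.
\begin{proposition}[loss of a single draw]\label{prop:var}
For every $\by\in\R^n$, we have $\E[\cE(\ba_{\bw},\bb_{\bw})]\le(1+\delta)\cE^\star$, with $\delta=(\kappa-1)/2$ for the one-sided design and $\delta=(\kappa-1)^2/(5\kappa)$ for the two-sided design.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:var}.
\end{proof}

\section{Consequences for large scale regression}\label{sec:nys}
We now use $\cS$ as a set of landmarks. Throughout this section, $\bw$ is either design of Theorem~\ref{thm:main} for the pair $(K/\lambda,V)$.

\subsection{Projected Nystr\"om approximation}
Let the columns of $Z$ be a basis of the space of vectors $\ba$ supported on $\cS$ with $V^\top\ba=0$. The projected Nystr\"om approximation of \cite{FSS} is $\tL=\tK Z(Z^\top\tK Z)^+Z^\top\tK$.

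\begin{corollary}[Nystr\"om error]\label{cor:nys}
We have $\E[\tK-\tL]\preceq\lambda\tK(\tK+\lambda\I)^{-1}$. Moreover, with probability one,
\[
0\preceq\tK-\tL\preceq\kappa\lambda\tK(\tK+\lambda\I)^{-1}\preceq\kappa\lambda\I .
\]
\end{corollary}
\begin{proof}
By scaling, take $\lambda=1$. The matrices $\tK-\tL$ and $\tK(\tK+\I)^{-1}$ vanish on the columns of $V$, so it suffices to test them on $\bc\in V^\perp$. The number $\bc^\top(\tK-\tL)\bc$ is the minimum of $(\bc-\ba)^\top\tK(\bc-\ba)\ge0$ over $\ba$ in the range of $Z$. The vector $\ba$ of \eqref{eq:Pic} lies in that range, and
\[
\bc^\top\Pi(\bw)\bc=(\bc-\ba)^\top\bz+\ba^\top\bz=(\bc-\ba)^\top\tK(\bc-\ba)+\bz^\top W\bz .
\]
Hence $\bc^\top(\tK-\tL)\bc\le\bc^\top\Pi(\bw)\bc$. We conclude from $\E\Pi(\bw)=P$, $\Pi(\bw)\preceq\kappa P$ and $\bc^\top P\bc=\bc^\top\tK(\tK+\I)^{-1}\bc$.
\end{proof}

\subsection{Almost sure bound on the risk}
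Let $\by=\bm f+\bm\varepsilon$ with $\bm\varepsilon\sim\mathcal N(0,\sigma^2\I)$ independent of the design. For $X\in\{\tK,\tL\}$, put
\[
\hat\bz_X=\PV\by+X(X+n\gamma\I)^{-1}\by,\qquad\mathcal R(X)=\E_{\bm\varepsilon}\|\hat\bz_X-\bm f\|^2 .
\]
These are the full and the Nystr\"om estimators of \cite{FSS}, and their risks.

\begin{corollary}[stability on every draw]\label{cor:risk}
With probability one, $\sqrt{\mathcal R(\tL)}\le\bigl(1+\frac{\kappa\lambda}{n\gamma}\bigr)\sqrt{\mathcal R(\tK)}$.
\end{corollary}
\begin{proof}
The risk decomposes as
\[
\mathcal R(X)=(n\gamma)^2\|(X+n\gamma\I)^{-1}\PP\bm f\|^2+\sigma^2\bigl(p+\Tr[X^2(X+n\gamma\I)^{-2}]\bigr).
\]
The second term increases with the eigenvalues of $X$, and $0\preceq\tL\preceq\tK$. For the first term, write
\[
(\tL+n\gamma\I)^{-1}=\bigl[\I+(\tL+n\gamma\I)^{-1}(\tK-\tL)\bigr](\tK+n\gamma\I)^{-1}.
\]
By Corollary~\ref{cor:nys}, the bracket has norm at most $1+\kappa\lambda/(n\gamma)$.
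\end{proof}

\section{Discussion and conclusion}
Exact implicit regularization is compatible with an almost sure bound $\kappa$ on the posterior covariance, and the worst-case price is an oversampling factor of exactly $\bigl(\frac{\kappa+1}{\kappa-1}\bigr)^2$. Three questions remain. For the two-sided design, our upper and lower bounds differ by the factor $(3\kappa+1)/(\kappa+1)\in(2,3)$. We bound only the mean of $|\cS|$; Remark~\ref{rem:size} excludes a deterministic bound but not a strong tail bound. Finally, the sampler solves a differential equation between at most $n$ deletions. We have neither analysed its running time nor tested it numerically, and an efficient implementation would be valuable.

\appendix
\section{Appendix}
\subsection{Useful results}\label{app:useful}
Besides standard matrix identities, we use the following known facts.
\begin{itemize}
\item[(R1)] \emph{Dynkin's formula} \cite{Davis}. Consider a process that follows a locally Lipschitz differential equation between jumps, has bounded jump rates, and stays in a compact set. If $F$ is continuously differentiable near that set, then $\E F(t,\bw(t))=F(0,\bw(0))+\int_0^t\E[\cL F(s,\bw(s))]\,ds$. Here $\cL F$ is the derivative of $F$ along the flow plus the sum, over the possible jumps, of the rate times the increment of $F$.
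\item[(R2)] \emph{Matrix Chernoff bound} \cite{Tropp}. Let $X_1,\dots,X_m$ be independent matrices of size at most $n$, with mean $\I$ and $0\preceq X_j\preceq\kappa\I$. For $0<\epsilon<1$, their average is within $\epsilon$ of $\I$ in operator norm with probability at least $1-2n\exp(-m\epsilon^2/(3\kappa))$.
\item[(R3)] \emph{Gaussian concentration} (see \cite{DS}). An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $s$ with probability at most $2e^{-s^2/(2L^2)}$. The singular values of an $n\times q$ standard Gaussian matrix, $n\ge q$, lie within $\sqrt q+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$.
\item[(R4)] \emph{Marchenko--Pastur theorem} \cite{MP,SB}. Fix $N$ and let $n=Nq\to\infty$. Let $U\in\R^{n\times q}$ have independent $\mathcal N(0,1/n)$ entries. Let $\Omega$ be a deterministic diagonal matrix with non-negative, uniformly bounded entries whose empirical distribution tends to $\nu$. Then the expected spectral distribution of $U^\top\Omega U$ tends weakly to a probability measure $\mu$, and $g(z)=\int(s-z)^{-1}d\mu(s)$ satisfies
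\begin{equation}\label{eq:MP}
1+zg(z)=N\int\frac{\omega g(z)}{N+\omega g(z)}\,d\nu(\omega),\qquad\operatorname{Im}z>0 .
\end{equation}
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We treat both designs together. Statements about $c_i$ or the upper barrier concern only the two-sided one. In both cases $m_i\ge a_i-h_i+\zeta\ge\zeta$, and in the two-sided case $m_i\ge c_i+h_i$. If $\pi_i>0$, then $0<\pi_im_i=1-h_i-m_i\le1-a_i-\zeta$. Therefore
\begin{equation}\label{eq:facts}
\pi_i>0\quad\Longrightarrow\quad
\pi_i\le\frac1\zeta,\qquad a_i<1-\zeta,\qquad\pi_i(a_i-h_i)\le1-a_i,\qquad\pi_i(c_i+h_i)\le1 .
\end{equation}

\paragraph{Step 1: the barriers are never reached}
For a fixed support, the $\pi_i$ are locally Lipschitz functions of $(t,\bw)$ on the state space. There are at most $n$ deletions. So the process is defined for as long as it stays in a compact subset of the state space, and we now exhibit such a subset.

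By \eqref{eq:facts}, the non-zero weights stay in $[1,e^{\tau/\zeta}]$. Between deletions, $A-\ell_t\I$ increases in the Loewner order. The Cauchy--Schwarz inequality gives $w_i\ph_i\ph_i^\top\preceq a_i(A-\ell_t\I)$. Hence deleting a point with $\pi_i>0$ replaces $A-\ell_t\I$ by a matrix that is at least $\zeta(A-\ell_t\I)$. It follows that
\[
A-\ell_t\I\succeq\zeta^n(1-\ell_0)\I\qquad\text{at all times.}
\]
Likewise $w_i\ph_i\ph_i^\top\preceq c_i(u_t\I-A)$ and $\pi_ic_i\le1$, so $\dot A\preceq n(u_t\I-A)$ between deletions. Deletions and the growth of $u_t$ only increase $u_t\I-A$. Gronwall's inequality, applied to $\bx^\top(u_t\I-A)\bx$ for each fixed $\bx$, gives
\[
u_t\I-A\succeq e^{-n\tau}(u_0-1)\I\qquad\text{at all times.}
\]
The process is therefore defined on $[0,\tau]$, and all reachable states lie in one compact subset of the state space. They are admissible by Lemma~\ref{lem:basic}(a). At time $\tau$ we have $A\succ\kappa^{-1}\I$, and in the two-sided case also $A\prec\kappa\I$. Lemma~\ref{lem:basic}(b) gives the almost sure bounds on $\Pi(\bw)$.

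States with different supports are at distance at least one from each other. So (R1) applies to every $F$ that is smooth for each fixed support, with
\begin{equation}\label{eq:gen}
\cL F=\partial_tF+\sum_{i:\,\pi_i>0}\pi_i\Bigl[w_i\,\partial_{w_i}F+(1-h_i)\bigl(F(t,\bw^{(i)})-F(t,\bw)\bigr)\Bigr].
\end{equation}

\paragraph{Step 2: the expectation identities}
Let $F=G/\Delta$, where $G$ is multi-affine. Then $w_i\partial_{w_i}G=G(\bw)-G(\bw^{(i)})$, and the same holds for $\Delta$. By Lemma~\ref{lem:basic}(a) and the matrix determinant lemma, $\Delta(\bw^{(i)})=(1-h_i)\Delta(\bw)$. Hence, when $\pi_i>0$,
\[
w_i\,\partial_{w_i}F=F(\bw)-(1-h_i)F(\bw^{(i)})-h_iF(\bw)=(1-h_i)\bigl(F(\bw)-F(\bw^{(i)})\bigr).
\]
Each bracket in \eqref{eq:gen} vanishes, so
\begin{equation}\label{eq:mart}
\cL F=0\qquad\text{and}\qquad\E F(\bw(t))=F(\one)\quad\text{for }0\le t\le\tau .
\end{equation}
We apply this three times.

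First, the entries of $T(\bw)$ have this form by Lemma~\ref{lem:basic}(a). This proves (i).

Second, the numbers $w^\cC\det M_\cC/\Delta(\bw)$ have this form, and they define a probability distribution on the subsets of $\cS$. Given $\bw(\tau)$, draw $\cC$ from it. By \eqref{eq:mart}, the unconditional law of $\cC$ is $\det M_\cC/\Delta(\one)$, which is $DPP(K,V)$. This is the required coupling.

Third, $h_i=(\Delta(\bw)-\Delta(\bw^{(i)}))/\Delta(\bw)$ has this form, and it equals $\|\ph_i\|^2$ at $\bw=\one$. Thus
\begin{equation}\label{eq:h}
\E\sum_ih_i=d\qquad\text{at all times.}
\end{equation}

\paragraph{Step 3: the barrier potentials}
Let $b$ stand for either $\ell_t$ or $u_t$. Put $R=(A-b\I)^{-1}$ and $s_i=w_i\ph_i^\top R\ph_i$. Thus $s_i=a_i$ for the lower barrier and $s_i=-c_i$ for the upper one. Consider
\[
\Phi=\sum_is_i=\Tr\bigl[R(A-J)\bigr]=n+\Tr\bigl[R(b\I-J)\bigr].
\]
Let $D_i=w_i\ph_i^\top R(b\I-J)R\ph_i$ and $\xi_i=w_i\|R\ph_i\|^2$. Since $J\succeq0$, we have $D_i\le b\,\xi_i$. The first expression for $\Phi$ gives $\partial_t\Phi=\dot b\sum_i\xi_i$. The last expression and the Sherman--Morrison formula give, when $\pi_i>0$,
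\[
w_i\,\partial_{w_i}\Phi=-D_i,\qquad\Phi(t,\bw^{(i)})-\Phi(t,\bw)=\frac{D_i}{1-s_i}.
\]
Therefore
\[
\cL\Phi=\sum_i\bigl(\vartheta_iD_i+\dot b\,\xi_i\bigr),\qquad\text{where }\ \vartheta_i=\pi_i\,\frac{s_i-h_i}{1-s_i},
\]
with $\vartheta_i=0$ when $\pi_i=0$.

For the lower barrier, $\dot b=-b$, and $0\le\vartheta_i\le1$ by \eqref{eq:facts}. So $\vartheta_iD_i\le\vartheta_ib\,\xi_i\le b\,\xi_i$, and $\cL\Phi\le0$. For the upper barrier, $\dot b=b$, and $-1\le\vartheta_i\le0$ by \eqref{eq:facts}. So $\vartheta_iD_i\ge\vartheta_ib\,\xi_i\ge-b\,\xi_i$, and $\cL\Phi\ge0$. Since $A=\I$ at time zero, we obtain at all times
\[
\E\sum_ia_i\le\frac{d}{1-\ell_0}=\frac{\kappa+1}{\kappa-1}\,d,\qquad
\E\sum_ic_i\le\frac{d}{u_0-1}=\frac{2d}{\kappa-1}.
\]
Together with \eqref{eq:h} and \eqref{eq:m}, this gives for both designs
\begin{equation}\label{eq:budget}
\E\sum_{i\in\cS}m_i\le\bar m+n\zeta .
\end{equation}

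\paragraph{Step 4: the number of points}
Let $Y(t)=\E|\cS|-d$ at time $t$. By \eqref{eq:h}, $Y(t)=\E\sum_{i\in\cS}(1-h_i)\ge0$. Apply (R1) to $F=|\cS|$. It shows that $Y$ is Lipschitz and non-increasing, and that for almost every $t$,
\[
-Y'=\E\sum_{i\in\cS}(1-h_i)\pi_i\ \ge\ \E\sum_{i\in\cS}\frac{(1-h_i)^2}{m_i}-Y\ \ge\ \frac{Y^2}{\bar m+n\zeta}-Y .
\]
The last step uses the Cauchy--Schwarz inequality and \eqref{eq:budget}. If $Y(\tau)=0$, there is nothing left to prove. Otherwise $Y>0$ on $[0,\tau]$, and the inequality reads $(e^t/Y)'\ge e^t/(\bar m+n\zeta)$. Since $Y(0)\le n$, integration gives
\[
\frac1{Y(\tau)}\ \ge\ \frac{e^{-\tau}}n+\frac{1-e^{-\tau}}{\bar m+n\zeta}
\ \ge\ \frac{e^{-\tau}}n+(1-e^{-\tau})\Bigl(\frac1{\bar m}-\frac{n\zeta}{\bar m^2}\Bigr)\ \ge\ \frac{1-e^{-\tau}}{\bar m}.
\]
Here we used $e^{-\tau}>1/2$ and $n\zeta/\bar m^2\le1/n$. As $1-e^{-\tau}=(\kappa-1)/(2\kappa)$, we conclude that
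\[
\E|\cS|\le d+\frac{2\kappa\,\bar m}{\kappa-1}.
\]
The two values of $\bar m$ in \eqref{eq:m} give $(\kappa+1)^2d/(\kappa-1)^2$ and $(\kappa+1)(3\kappa+1)d/(\kappa-1)^2$, respectively. \qed

\subsection{Proof of Proposition~\ref{prop:var}}\label{app:var}
We use Lemma~\ref{lem:basic}(c) and its notation, and take $F=\|\bt_{\bw}-\bt_{\one}\|^2$. The vector $\bt_{\bw}$ is linear in $T(\bw)$, so $\cL\bt_{\bw}=0$ by \eqref{eq:mart}. Expanding the square in \eqref{eq:gen} leaves
\[
\cL F=\sum_{i:\,\pi_i>0}\pi_i(1-h_i)\|\bt_{\bw^{(i)}}-\bt_{\bw}\|^2 .
\]
From $A(\bw)\bt_{\bw}=P^{1/2}W\by$ and $r_i=y_i-\ph_i^\top\bt_{\bw}$, we get $A(\bw^{(i)})(\bt_{\bw^{(i)}}-\bt_{\bw})=-w_ir_i\ph_i$. Moreover $A(\bw^{(i)})^{-1}\ph_i=A^{-1}\ph_i/(1-h_i)$ and $\pi_i\le(1-h_i)/m_i$. Hence
\[
\cL F\le\sum_{i\in\cS}w_ir_i^2\;\frac{w_i\ph_i^\top A^{-2}\ph_i}{m_i}.
\]
For an eigenvalue $x$ of $A$, the one-sided and two-sided cases give, respectively,
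\[
\frac1{x-\ell_t}-\frac1x\ge\frac{1}{u_tx^2},\qquad\qquad
\frac1{x-\ell_t}+\frac1{u_t-x}\ge\frac{4}{(u_t-\ell_t)x^2}.
\]
The second inequality holds because $u_t\ell_t=1$, so that
\[
\frac{(x-\ell_t)(u_t-x)}{x^2}=\Bigl(u_t-\frac1x\Bigr)\Bigl(\frac1x-\ell_t\Bigr)\le\frac{(u_t-\ell_t)^2}{4}.
\]
Thus $w_i\ph_i^\top A^{-2}\ph_i\le\chi_tm_i$, with $\chi_t=u_t$ in the one-sided case and $\chi_t=(u_t-\ell_t)/4$ in the two-sided case. It follows that $\cL F\le\chi_t\,\by^\top\ba_{\bw}$. By \eqref{eq:mart}, $\E[\by^\top\ba_{\bw(t)}]=\cE^\star$. So (R1) gives $\E F(\bw(\tau))\le\cE^\star\int_0^\tau\chi_t\,dt$. The integral equals $(\kappa-1)/2$ in the first case. In the second it equals
\[
\frac{(\kappa-1)^2(\kappa+2)}{8\kappa(\kappa+1)}\le\frac{(\kappa-1)^2}{5\kappa},
\]
which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $\psi(x)=(\sqrt x-1)/(\sqrt x+1)$ for $x\ge0$. This function is continuous, strictly increasing and concave. It takes the value $1/\kappa$ at $x=\bigl(\frac{\kappa+1}{\kappa-1}\bigr)^2$.

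\begin{lemma}[a bound for all weightings]\label{lem:uniform}
Fix an integer $N\ge2$ and numbers $B,b,\delta>0$. For all large $q$ there is $U\in\R^{n\times q}$, with $n=Nq$ and $\|U^\top U-\I\|\le3/\sqrt N$, that has the following property. If $\bm\omega\in[0,B]^n$ and $H=U^\top\Diag(\bm\omega)U$ satisfies $H\succeq b\I$, then
\begin{equation}\label{eq:uniform}
\frac bq\Tr H^{-1}\le\psi\Bigl(\frac{|\supp\bm\omega|}{q}\Bigr)+\delta .
\end{equation}
\end{lemma}
\begin{proof}
For each $q$, let $U$ have independent $\mathcal N(0,1/n)$ entries. By (R3) and the Borel--Cantelli lemma, almost surely $\|U^\top U-\I\|\le3/\sqrt N$ for all large $q$. In particular $U^\top U\preceq4\I$.

\emph{Reduction to a finite grid.} Round each $\omega_i$ up to a multiple of $b\delta/8$. This preserves the support. It replaces $H\succeq b\I$ by a matrix between $H$ and $(1+\delta/2)H$, so the left side of \eqref{eq:uniform}, which is at most one, decreases by at most $\delta/2$. It therefore suffices to prove \eqref{eq:uniform} with $\delta/2$ for $\bm\omega\in\Gamma^n$, where $\Gamma$ is a finite set independent of $q$.

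\emph{Uniform concentration.} We argue as in \cite{GZ}. Let $\mu_{\bm\omega}$ be the spectral distribution of $H$ and let $\bar\mu_{\bm\omega}$ be its expectation. If $f$ is continuously differentiable with compact support, then $s\mapsto f(s^2)$ is Lipschitz. The vector of singular values of a matrix is $1$-Lipschitz for the Frobenius norm. Hence $\int f\,d\mu_{\bm\omega}$ is a function of $\sqrt n\,U$ with Lipschitz constant $C/\sqrt{nq}$, where $C$ depends only on $f$ and $\Gamma$. By (R3) and a union bound,
\[
\Pr\Bigl(\max_{\bm\omega\in\Gamma^n}\Bigl|\int f\,d\mu_{\bm\omega}-\int f\,d\bar\mu_{\bm\omega}\Bigr|>q^{-1/4}\Bigr)\le2|\Gamma|^{Nq}\exp\Bigl(-\frac{Nq^{3/2}}{2C^2}\Bigr).
\]
This is summable in $q$. We can thus fix a realization of the sequence of matrices $U$ for which the norm bound eventually holds and the maximum tends to zero, for every $f$ in a countable family dense in $C_0(\R)$.

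\emph{The limit.} Suppose that, for infinitely many $q$, some $\bm\omega\in\Gamma^n$ with $H\succeq b\I$ violates \eqref{eq:uniform} with $\delta/2$. These vectors form a deterministic sequence. Along a subsequence, the empirical distribution of their entries tends to a law $\nu$ on $\Gamma$, and $|\supp\bm\omega|/q\to x=N\nu((0,\infty))$. By (R4), $\bar\mu_{\bm\omega}\to\mu$, and hence $\mu_{\bm\omega}\to\mu$ as well. The measures $\mu_{\bm\omega}$ are supported on $[b,4\max\Gamma]$, so $\mu$ is too, and $q^{-1}\Tr H^{-1}\to g(0)$. Therefore
\begin{equation}\label{eq:contra}
b\,g(0)\ge\psi(x)+\delta/2 .
\end{equation}
On $(-\infty,b)$, the function $g$ is positive and strictly increasing, and \eqref{eq:MP} holds by continuity. Put $h(\omega)=\omega g(0)/(N+\omega g(0))\in[0,1)$. At $z=0$, \eqref{eq:MP} reads $N\int h\,d\nu=1$, which forces $x>1$.

For $0<z<b$, write $g(z)=(1+s)g(0)$ with $s>0$. The restriction of $N\nu/x$ to $(0,\infty)$ is a probability measure under which $h$ has mean $1/x$. By \eqref{eq:MP} and Jensen's inequality,
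\[
1+z(1+s)g(0)=N\int\frac{(1+s)h}{1+sh}\,d\nu\le\frac{(1+s)x}{x+s}.
\]
Rearranging, and using $s+x/s\ge2\sqrt x$, we find
\[
z\,g(0)\le\frac x{x+s}-\frac1{1+s}=\frac{x-1}{x+1+s+x/s}\le\frac{x-1}{(\sqrt x+1)^2}=\psi(x).
\]
Letting $z\uparrow b$ contradicts \eqref{eq:contra}.
\end{proof}

We now prove the theorem. Take $N$ large and set
\[
\eta=N^{-2},\qquad B=\frac1\eta,\qquad\delta=\frac1N,\qquad b=\frac{1-3/\sqrt N}{\kappa(1+\eta)}-\eta>0 .
\]
Let $U$ be given by Lemma~\ref{lem:uniform}, and let $K=\eta\I+\eta^{-1}UU^\top$. All but $q$ eigenvalues of $K$ equal $\eta$, so $d\le q+n\eta=(1+1/N)q$.

For $\bw\in[0,\infty]^n$, put $\omega_i=1/(\eta+1/w_i)\in[0,B]$. This vector has the same support as $\bw$. Let $H=U^\top\Diag(\bm\omega)U$. The Woodbury identity gives
\begin{align*}
G(\bw)&:=(\eta\I+H)^{-1}=\eta^{-1}\I-\eta^{-2}U^\top T(\bw)U,\\
G_\infty&:=(\eta\I+\eta^{-1}U^\top U)^{-1}=\eta^{-1}\I-\eta^{-2}U^\top K^{-1}U .
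\end{align*}
Consider a design satisfying (i) and (ii). Since $\Pi(\bw)=K(K^{-1}-T(\bw))K$ and $P=\Pi(\one)$, property (ii) implies $G(\bw)-G_\infty\preceq\kappa(G(\one)-G_\infty)$. As $G_\infty\succ0$, it follows that $G(\bw)\preceq\kappa G(\one)$. Inverting, we get almost surely
\[
H\succeq\frac{U^\top U}{\kappa(1+\eta)}-\eta\I\succeq b\I .
\]
Property (i) gives $\E G(\bw)=G(\one)\succeq(1+3/\sqrt N+\eta)^{-1}\I$. Since $G(\bw)\preceq H^{-1}$, Lemma~\ref{lem:uniform} and the concavity of $\psi$ yield
\[
\frac{b}{1+3/\sqrt N+\eta}\le\E\Bigl[\frac bq\Tr H^{-1}\Bigr]\le\psi\Bigl(\frac{\E|\cS|}{q}\Bigr)+\frac1N .
\]
The left side does not depend on the design and tends to $1/\kappa$ as $N\to\infty$. So, for $N$ large enough, $\E|\cS|\ge(1-\epsilon/2)\bigl(\frac{\kappa+1}{\kappa-1}\bigr)^2q$. Together with $q\ge d/(1+1/N)$, this proves the theorem. \qed

\end{document}
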